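# The truncated SPIKE algorithm without diagonal dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated SPIKE algorithm solves banded linear systems using only communication between neighboring processors. Its standard analysis assumes strict diagonal dominance, and on a general matrix it can break down. We show that this assumption can be traded for an orthogonal change of $2k$ variables at each partition line. Let $A$ be any real nonsingular matrix with bandwidth $k$ and spectral condition number $\kappa$, and let every partition have at least $2kq$ rows, $q\ge1$. There are rotations after which no block principal submatrix is worse conditioned than $A$. In a diagonally scaled 2-norm, the SPIKE matrix is then within $\varepsilon=\sqrt{(\kappa-1)/(\kappa+1)}$ of the identity, and the truncation error is at most $\varepsilon^{2q-1}$. If bounds on the extreme singular values with ratio $\bar\kappa\ge2$ are known and $q\ge2\bar\kappa$, each processor can compute a suitable rotation from its own rows. For three or more partitions of size $2kq$, the worst-case error of the resulting solver is optimal, up to an absolute constant, among methods that use right-hand side data from adjacent partitions only. Column interchanges in place of rotations can lose a factor exponential in $k$. All results are for exact arithmetic.

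## 1. Introduction

A real $n$ by $n$ matrix $A=[a_{ij}]$ has bandwidth $k\ge 1$ if $a_{ij}=0$ whenever $|i-j|>k$. Throughout, $A$ is such a matrix, $A$ is nonsingular, $\|\cdot\|$ is the 2-norm, and

$$M=\|A\|,\qquad \sigma=\|A^{-1}\|^{-1},\qquad \kappa=M/\sigma. \tag{1.1}$$

The truncated SPIKE algorithm of Polizzi and Sameh [11] factors the diagonal blocks of $A$ independently and then solves one small system at each partition line. Mikkelsen and Manguoglu [10] explained its success for matrices that are diagonally dominant by rows with degree $d>1$. The SPIKE matrix inherits the dominance, and for partitions of size $\mu$ the discarded terms have infinity norm at most $d^{-\lfloor\mu/k\rfloor}$.

Good conditioning is no substitute for dominance here. If a partition line passes through the middle of the orthogonal matrix $\operatorname{diag}\big(I,\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right],I\big)$, both diagonal blocks are singular. We prove that every failure of this kind is due to the coordinates used for the $2k$ unknowns around each partition line.

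The modified algorithm is described in section 2. In section 3 we construct, for every $A$ and all partitions of size at least $2k$, rotations that lose nothing in the conditioning of the blocks. They also yield 2-norm counterparts of the dominance and decay theorems of [10]. In section 4 we bound the error of the solution. We also show that suitable rotations can be found without communication, given a lower bound on $\sigma$, if the partitions are long enough or if $A$ has a good banded approximate inverse. Section 5 contains the lower bounds.

The SPIKE family goes back to Sameh and Kuck [12]. Spring, Polizzi, and Sameh [13] describe the prevailing division of labor: truncation for diagonally dominant matrices, and a recursive solver, with diagonal boosting or pivoting inside the blocks, for the others. Li, Serban, and Negrut [8] use truncation without dominance as a preconditioner and support this by experiments. Venetis et al. [15] handle singular blocks in the tridiagonal case. Wright [17] and Golub, Sameh, and Sarin [7] treat general banded matrices, but solve a reduced system that couples all processors.

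Demko, Moss, and Smith [5] proved by polynomial approximation that $A^{-1}$ decays away from the diagonal, at the rate that appears below. Their theorem says nothing about the spikes until the diagonal blocks are known to be well conditioned. The same difficulty occurs for finite sections of band operators, where one may pass to subsequences or to rectangular sections [9]. We know of no earlier result that gives square, nonoverlapping blocks with no loss of conditioning by transformations confined to the partition lines.

Several of our tools are classical. Lemma 3.2 is the storage function construction of Willems [16], and is also a form of the decomposition of sparse semidefinite matrices in [1]. Lemma 3.3 is a finite version of the inertia theorems for dichotomous systems [2], [3]. Obtaining boundary conditions from the signs of a boundary form goes back to Friedrichs [6]. We prove the versions that we need.

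The role of the dominance factor will be played by the square root of

$$\rho(t)=\frac{t-1}{t+1},\qquad t\ge1, \tag{1.2}$$

evaluated at $\kappa$ or at an upper bound for $\kappa$. For a symmetric matrix $H$ we write $H[w]=w^THw$.

## 2. The algorithm

We wish to solve $Ax=f$ on $p\ge2$ processors. Let $0=n_0<n_1<\dots<n_p=n$. Partition $i$ consists of the indices $n_{i-1}+1,\dots,n_i$, and $f_i$ is the corresponding part of a vector $f$. We assume that, for an integer $q\ge1$,

$$\mu_i=n_i-n_{i-1}\ge 2kq,\qquad i=1,\dots,p.$$

The *interfaces* are the disjoint sets $\Gamma_i=\{n_i-k+1,\dots,n_i+k\}$, $1\le i<p$. The *interior* $Z_i$ consists of the indices of partition $i$ that lie in no interface. Given a vector $x$, let $w_i$ and $z_i$ be its restrictions to $\Gamma_i$ and $Z_i$. Terms that refer to a nonexistent interface or partition are omitted. The rows of partition $i$ are supported in $\Gamma_{i-1}\cup Z_i\cup\Gamma_i$, so $(Ax)_i$ depends only on $w_{i-1},z_i,w_i$.

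Let $Q$ agree with the identity except for an orthogonal block $Q_i$ of order $2k$ on each $\Gamma_i$. We call these blocks rotations, whatever their determinants. Put $\hat A=AQ$ and $\xi=Q^Tx$. With superscripts $(t)$ and $(b)$ for the top and bottom $k$ rows, we have

$$(\hat A\xi)_i=C_i\xi_{i-1}^{(b)}+\hat A_i\xi_i+B_i\xi_{i+1}^{(t)}. \tag{2.1}$$

Here $B_i$ and $C_i$ have $k$ columns, and $\hat A_i$ is square with bandwidth less than $2k$.

If $D=\operatorname{diag}(\hat A_1,\dots,\hat A_p)$ is nonsingular, the *SPIKE matrix* is $S=D^{-1}\hat A$. The nonzero part of $S-I$ consists of the spikes

$$V_i=\hat A_i^{-1}B_i,\qquad W_i=\hat A_i^{-1}C_i.$$

The *reduced matrix* $R$ is the principal submatrix of $S$ on the union of the interfaces. The *truncated matrix* is

$$T=\operatorname{diag}(E_1,\dots,E_{p-1}),\qquad E_i=\begin{bmatrix}I&V_i^{(b)}\\W_{i+1}^{(t)}&I\end{bmatrix}.$$

Thus $R-T$ consists of the tips $V_i^{(t)}$ and $W_i^{(b)}$, $1<i<p$. No two tips share a row or a column.

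One way to choose the rotations uses a parameter $0<\tau\le\sigma$ and the symmetric matrices $F_i$ of order $2k$ defined by

$$F_i[w]=\min\big\{\|(Ax)_i\|^2-\tau^2\|z_i\|^2:\ w_{i-1}=0,\ w_i=w\big\},\qquad 1\le i<p. \tag{2.2}$$

To see that $F_i$ exists, take $x$ supported in $Z_i\cup\Gamma_i$. The expression in (2.2) then differs from the nonnegative form $\|Ax\|^2-\tau^2\|x\|^2$ by a form in $w_i$ alone. A nonnegative quadratic form attains its minimum over any subset of its variables, and that minimum is a quadratic form in the remaining ones. The matrix $F_i$ is a Schur complement, obtained by symmetric banded elimination from the rows of partition $i$ alone.

*Stage 1.* Processor $i<p$ computes $F_i$. The columns of $Q_i$ are orthonormal eigenvectors of $F_i$, ordered by decreasing eigenvalue. The matrix $Q_i$ is sent to processor $i+1$.

*Stage 2.* Processor $i$ factors $\hat A_i$, for instance by banded QR, and computes $g_i=\hat A_i^{-1}f_i$, $V_i^{(b)}$, and $W_i^{(t)}$.

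*Stage 3.* After an exchange between neighbors, processor $i<p$ solves

$$E_i\begin{bmatrix}u_i\\v_i\end{bmatrix}=\begin{bmatrix}g_i^{(b)}\\g_{i+1}^{(t)}\end{bmatrix}.$$

*Stage 4.* Processor $i$ receives $u_{i-1}$ and solves $\hat A_i\eta_i=f_i-C_iu_{i-1}-B_iv_i$.

*Stage 5.* The result is $y=Q\eta$.

Stages 2–4 are the truncated SPIKE algorithm applied to $\hat A$. Processor $i$ performs $O(\mu_ik^2)$ operations and one symmetric eigendecomposition of order $2k$. It sends a bounded number of messages of size $O(k^2)$, all to its neighbors.

## 3. The matrices $\hat A$, $S$, $R$, and $T$

In this section we identify a class of good rotations and prove that it is never empty. The particular rotations of Stage 1 are examined in section 4. Put

$$\nu_i(x)=\tfrac12\|w_{i-1}\|^2+\|z_i\|^2+\tfrac12\|w_i\|^2,\qquad\text{so that}\quad \sum_{i=1}^p\nu_i(x)=\|x\|^2.$$

**Definition 3.1.** Symmetric matrices $H_1,\dots,H_{p-1}$ of order $2k$ form a *storage family of level* $s>0$ if

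$$H_i[w_i]-H_{i-1}[w_{i-1}]+s^2\nu_i(x)\le\|(Ax)_i\|^2 \tag{3.1}$$

for all $x$ and $i=1,\dots,p$. We say that $Q$ *has level* $s$ if, for some such family, the columns of each $Q_i$ are eigenvectors of $H_i$, ordered by decreasing eigenvalue.

Summing (3.1) shows that $s\le\sigma$. This is the only restriction.

**Lemma 3.2.** *A storage family of level $s$ exists for every $0<s\le\sigma$.*

*Proof.* Define

$$H_i[w]=\min\Big\{\sum_{j\le i}\big(\|(Ax)_j\|^2-s^2\nu_j(x)\big):\ w_i=w\Big\}. \tag{3.2}$$

We may take $x$ to vanish to the right of $\Gamma_i$. The sum then differs from $\|Ax\|^2-s^2\|x\|^2\ge0$ by a form in $w_i$, so $H_i$ is well defined.

Given any $x$, replace its entries to the left of $\Gamma_{i-1}$ by a minimizer for $H_{i-1}[w_{i-1}]$. This changes no term of (3.1), and the sum over $j\le i$ becomes

$$H_{i-1}[w_{i-1}]+\|(Ax)_i\|^2-s^2\nu_i(x).$$

For $i<p$ this is at least $H_i[w_i]$. For $i=p$ it equals $\|Ax\|^2-s^2\|x\|^2\ge0$. ∎

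Adding two forms and minimizing over their common interface is an associative operation that costs $O(k^3)$. Hence, once the interiors have been eliminated, all the matrices (3.2) can be found by a parallel prefix computation in $O(\log p)$ rounds.

**Lemma 3.3.** *Each member of a storage family of level $s$ has $k$ eigenvalues that are at least $s^2/2$ and $k$ eigenvalues that are at most $-s^2/2$.*

*Proof.* The first $n_i$ equations of $Ax=0$ involve the first $n_i+k$ unknowns, so their solution space has dimension at least $k$. For such a solution, summing (3.1) over the first $i$ partitions gives

$$H_i[w_i]\le-s^2\sum_{j\le i}\nu_j(x)\le-\tfrac12s^2\|w_i\|^2.$$

By the first inequality, $w_i=0$ forces all $n_i+k$ unknowns to vanish. The vectors $w_i$ therefore fill a subspace of dimension at least $k$.

In the same way, the last $n-n_i$ equations give a subspace of dimension at least $k$ on which

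$$H_i[w_i]\ge s^2\sum_{j>i}\nu_j(x)\ge\tfrac12s^2\|w_i\|^2.$$

The claim follows from the minimax principle. ∎

For the rest of this section, let $Q$ have level $s$, and put

$$K=M/s,\qquad \rho=\rho(K),\qquad \varepsilon=\sqrt\rho.$$

By Lemma 3.2, the choice $s=\sigma$, $K=\kappa$ is available for every $A$.

Let $\lambda_1\ge\dots\ge\lambda_{2k}$ be the eigenvalues of $H_i$. Define a diagonal matrix $\Omega$ whose entries on $\Gamma_i$ are $|\lambda_j|+s^2/2$, in this order, and whose other entries are $s^2$. Put $\|\xi\|_\Omega^2=\Omega[\xi]$. We use the same symbol for subvectors, with the matching entries of $\Omega$, and for the induced matrix norms. Finally, let

$$\xi_i^{\rm in}=\big(\xi_{i-1}^{(b)},\,\xi_{i+1}^{(t)}\big)$$

be the unknowns that partition $i$ takes from its neighbors. These subvectors occupy disjoint positions for different $i$.

The following inequality takes the place of diagonal dominance.

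**Lemma 3.4.** *We have $s^2I\le\Omega\le M^2I$, and for all $\xi$ and $i$,*

$$\|\xi_i\|_\Omega^2\le\|(\hat A\xi)_i\|^2+\|\xi_i^{\rm in}\|_\Omega^2-s^2\|\xi_i^{\rm in}\|^2. \tag{3.3}$$

*Proof.* Lemma 3.3 gives $\Omega\ge s^2I$. It also shows that, for $x=Q\xi$,

$$H_i[w_i]=\Big(\|\xi_i^{(b)}\|_\Omega^2-\tfrac{s^2}2\|\xi_i^{(b)}\|^2\Big)-\Big(\|\xi_{i+1}^{(t)}\|_\Omega^2-\tfrac{s^2}2\|\xi_{i+1}^{(t)}\|^2\Big).$$

Moreover $\|w_i\|^2=\|\xi_i^{(b)}\|^2+\|\xi_{i+1}^{(t)}\|^2$. Substituting these identities into (3.1) gives (3.3). If $\xi$ is supported in partition $i$, then (3.3) yields $\|\xi\|_\Omega^2\le M^2\|\xi\|^2$. ∎

For a nonempty set $J\subseteq\{1,\dots,p\}$, let $\hat A_J$ be the principal submatrix of $\hat A$ on the partitions in $J$.

**Theorem 3.5.** *If $Q$ has level $s$, then all singular values of every $\hat A_J$ lie in $[s,M]$. In particular, for every nonsingular $A$ of bandwidth $k$ and all partitions of size at least $2k$, there are rotations such that*

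$$\|\hat A_J\|\le\|A\|\quad\text{and}\quad\|\hat A_J^{-1}\|\le\|A^{-1}\|\qquad\text{for all }J.$$

*Proof.* The upper bound holds because $\hat A_J$ is a submatrix of $AQ$. Let $\xi$ be supported in the partitions in $J$, and sum (3.3) over $i\in J$. The subvectors $\xi_i^{\rm in}$ are disjoint, and $\Omega-s^2I$ is diagonal and nonnegative. Therefore

$$\|\xi\|_\Omega^2\le\|\hat A_J\xi\|^2+\|\xi\|_\Omega^2-s^2\|\xi\|^2,$$

which is the lower bound. For the last statement take $s=\sigma$. ∎

Symmetric positive definite matrices have this property by eigenvalue interlacing. It implies that block elimination on $\hat A$ can be carried out in any order, with no interchanges between partitions.

**Theorem 3.6.** *If $Q$ has level $s$, then each of the matrices $X=S,R,T$ satisfies*

$$\|X-I\|_\Omega\le\varepsilon,\qquad \|X\|_\Omega\|X^{-1}\|_\Omega\le\frac{1+\varepsilon}{1-\varepsilon}<2K.$$

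*Proof.* Fix $i$ and vectors $u,v\in\mathbb R^k$. Let $\zeta$ have $\zeta_i^{\rm in}=(u,v)$ and no other nonzero entries. Put

$$a=C_iu+B_iv,\qquad h=\hat A_i^{-1}a=W_iu+V_iv.$$

We have $\zeta_{i\pm1}^{\rm in}=0$, so (3.3) gives $\|u\|_\Omega\le\|(\hat A\zeta)_{i-1}\|$ and $\|v\|_\Omega\le\|(\hat A\zeta)_{i+1}\|$. Since $(\hat A\zeta)_i=a$,

$$\|a\|^2+\|\zeta\|_\Omega^2\le\|\hat A\zeta\|^2\le K^2s^2\|\zeta\|^2. \tag{3.4}$$

Next apply (3.3) with $\xi_i=-h$ and $\xi_i^{\rm in}=t(u,v)$, where $t$ is a scalar. Then $(\hat A\xi)_i=(t-1)a$, and (3.4) gives

$$\begin{aligned}\|h\|_\Omega^2&\le(1-t)^2\|a\|^2+t^2\big(\|\zeta\|_\Omega^2-s^2\|\zeta\|^2\big)\\&\le\big((1-t)^2-t^2K^{-2}\big)\|a\|^2+t^2(1-K^{-2})\|\zeta\|_\Omega^2.\end{aligned}$$

For $t=K/(K+1)$ the first coefficient vanishes and the second equals $\rho$. Thus, for every $\xi$,

$$\|((S-I)\xi)_i\|_\Omega^2\le\rho\,\|\xi_i^{\rm in}\|_\Omega^2.$$

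Summing over $i$ gives $\|S-I\|_\Omega\le\varepsilon$.

The matrices $R-I$ and $E_i-I$ are principal submatrices of $S-I$, and $\Omega$ is diagonal, so the bound passes to $R$ and $T$. The Neumann series bounds the condition numbers by $(1+\varepsilon)/(1-\varepsilon)=K+\sqrt{K^2-1}$. ∎

In particular, Stages 2–4 cannot break down, and the block Jacobi iteration for $\hat A$ converges.

To estimate the tips we subdivide the partitions. For $1<i<p$, the set $\Gamma_{i-1}\cup Z_i\cup\Gamma_i$ has at least $2k(q+1)$ elements. Split it into consecutive *groups* $G_0,\dots,G_q$ of at least $2k$ indices each. Then $\Gamma_{i-1}\subseteq G_0$ and $\Gamma_i\subseteq G_q$.

A row of $A$ is supported in $2k+1$ consecutive positions. Hence *each row of partition $i$ is supported in two adjacent groups*. The same holds for $\hat A$, because $Q$ does not mix the groups. We write $h^j$ for the vector that agrees with $h$ on $G_j$ and vanishes elsewhere.

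**Theorem 3.7.** *If $Q$ has level $s$ and all partitions have at least $2kq$ rows, then*

$$\|R-T\|_\Omega\le\varepsilon^{2q-1}.$$

*Proof.* It suffices to bound each tip. Since (3.3) is unchanged when the order of the indices is reversed, we need only consider $W_i^{(b)}$.

Given $u\in\mathbb R^k$, let $h$ have $h_{i-1}^{(b)}=u$, $h_i=-W_iu$, and zeros elsewhere. Then $(\hat Ah)_i=0$. Put $v=h_i^{(t)}$ and

$$\phi=\|u\|_\Omega^2-\|v\|_\Omega^2+s^2\|v\|^2\le\|u\|_\Omega^2.$$

Assign each row of partition $i$ to one class $j\in\{1,\dots,q\}$ such that the row is supported in $G_{j-1}\cup G_j$. Let $a_j$ be the part of $\hat Ah^j$ in class $j$. The part of $\hat Ah^{j-1}$ in class $j$ is then $-a_j$.

Let $c_q=1$, $c_{q-1}=K/(K+1)$, and $c_{j-1}=\rho c_j$ for $1\le j<q$. These weights satisfy

$$c_{q-1}=K(c_q-c_{q-1}),\qquad c_j+c_{j-1}=K(c_j-c_{j-1})\quad(1\le j<q).$$

Consider the two vectors

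$$\xi=\sum_{j=0}^qc_jh^j,\qquad \xi'=\sum_{j=0}^{q-1}(-1)^jc_jh^j.$$

With $\alpha=\sum_{j=1}^q(c_j-c_{j-1})^2\|a_j\|^2$, we have

$$\|(\hat A\xi)_i\|^2=\alpha,\qquad\|(\hat A\xi')_i\|^2=K^2\alpha.$$

Let $z$ be the restriction of $\xi$ to $Z_i$. Inequality (3.3) for $\xi$ reads

$$c_0^2\|v\|_\Omega^2+s^2\|z\|^2+\|W_i^{(b)}u\|_\Omega^2\le\alpha+c_0^2\big(\|u\|_\Omega^2-s^2\|u\|^2\big).$$

Since $\|\xi'\|^2\le c_0^2(\|u\|^2+\|v\|^2)+\|z\|^2$, we obtain

$$\|W_i^{(b)}u\|_\Omega^2+s^2\|\xi'\|^2\le\alpha+c_0^2\phi. \tag{3.5}$$

Inequality (3.3) for $\xi'$ and partition $i-1$ says that $\|(\hat A\xi')_{i-1}\|^2\ge c_0^2\phi$. Therefore

$$s^2\|\xi'\|^2\ge K^{-2}\|\hat A\xi'\|^2\ge\alpha+K^{-2}c_0^2\phi. \tag{3.6}$$

Subtracting (3.6) from (3.5) gives

$$\|W_i^{(b)}u\|_\Omega^2\le(1-K^{-2})c_0^2\phi=\rho^{2q-1}\phi\le\rho^{2q-1}\|u\|_\Omega^2.\qquad∎$$

## 4. Error analysis

We first bound the error of $y$ for any rotations of level $s$. We then determine the level achieved by Stage 1.

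### 4.1. The error of the solution

Below, the inverse of a principal submatrix is padded with zeros to order $n$.

**Lemma 4.1.** *Let $Q$ have level $s$. The vector $(u_i,v_i)$ of Stage 3 is the restriction of $\hat A_{\{i,i+1\}}^{-1}f$ to $\Gamma_i$, and*

$$\eta=\Big(\sum_{i=1}^{p-1}\hat A_{\{i,i+1\}}^{-1}-\sum_{i=2}^{p-1}\hat A_i^{-1}\Big)f. \tag{4.1}$$

*Proof.* The system of Stage 3 is the exact reduced system of $\hat A_{\{i,i+1\}}$. This proves the first claim, and shows that the two nonzero parts of $\hat A_{\{i,i+1\}}^{-1}f$ are $g_i-V_iv_i$ and $g_{i+1}-W_{i+1}u_i$. Part $i$ of the right-hand side of (4.1) is therefore $g_i-W_iu_{i-1}-V_iv_i=\eta_i$. ∎

The matrix in (4.1) is the local inverse formula, which is known to be exact when the inverse is block tridiagonal [14]. We combine it with the polynomial approximation used in [5].

**Theorem 4.2.** *If $Q$ has level $s$ and all partitions have at least $2kq$ rows, then Stages 2–5 give*

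$$\|y-A^{-1}f\|\le 8\,\rho(M/s)^q\,\|f\|/s.$$

*For rotations of level $\sigma$, the bound is $8\rho(\kappa)^q\|A^{-1}\|\,\|f\|$.*

*Proof.* Write $\rho=\rho(M/s)$. The shifted and scaled Chebyshev polynomial $r$ of degree $q$ satisfies $r(0)=1$ and $|r|\le2\rho^q$ on $[s^2,M^2]$. If $s=M$, take $r(\lambda)=1-\lambda/s^2$ instead. Put

$$\psi(\lambda)=\frac{1-r(\lambda)}{\lambda},\qquad P(X)=\psi(X^TX)X^T.$$

Since $X^{-1}-P(X)=r(X^TX)X^{-1}$, Theorem 3.5 gives

$$\|\hat A_J^{-1}-P(\hat A_J)\|\le2\rho^q/s\qquad\text{for all }J. \tag{4.2}$$

We claim that, with the same padding,

$$P(\hat A)=\sum_{i=1}^{p-1}P(\hat A_{\{i,i+1\}})-\sum_{i=2}^{p-1}P(\hat A_i). \tag{4.3}$$

Consider the bipartite graph that joins a row to a column when the corresponding entry of $\hat A$ is nonzero. For $\ell\le q-1$, an entry of $(\hat A^T\hat A)^\ell\hat A^T$ is a sum over walks containing at most $q$ column vertices. For $\hat A_J$, the sum is restricted to walks that stay in the partitions in $J$.

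The partitions visited by a walk form an interval. Suppose that this interval contains $i-1$, $i$, and $i+1$. Then some part of the walk joins a column in $\Gamma_{i-1}$ to a column in $\Gamma_i$ using only rows of partition $i$. That part contains a column from each of the $q+1$ groups, which is impossible.

Thus every walk visits one partition or two adjacent ones. In either case its net multiplicity on the right of (4.3) is one, which proves the claim.

By (4.1) and (4.3), the matrix that maps $f$ to $\eta-\hat A^{-1}f$ is a signed sum of errors of the form (4.2). Collect them into four block diagonal matrices: the pairs with $i$ odd, the pairs with $i$ even, the single partitions, and the whole matrix. Each has norm at most $2\rho^q/s$. Multiplication by $Q$ preserves the norm. ∎

### 4.2. Rotations computed without communication

For the matrices (2.2), define

$$\Phi_i(x)=\|(Ax)_i\|^2+F_{i-1}[w_{i-1}]-F_i[w_i]-\tau^2\big(\|w_{i-1}\|^2+\|z_i\|^2\big).$$

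The matrices $H_i=F_i-\frac12\tau^2I$ have the same ordered eigenvectors as the $F_i$, and

$$\|(Ax)_i\|^2+H_{i-1}[w_{i-1}]-H_i[w_i]=\Phi_i(x)+\tau^2\nu_i(x). \tag{4.4}$$

We shall use the fact that

$$\Phi_i(x)\ge0\qquad\text{if }w_{i-1}=0\text{ or }w_i=0. \tag{4.5}$$

The first case is the definition of $F_i$. In the second, let $z_{i-1}$ be a minimizer for $F_{i-1}[w_{i-1}]$, and let $x$ vanish outside $Z_{i-1}\cup\Gamma_{i-1}\cup Z_i$. Then $\Phi_i(x)=\|Ax\|^2-\tau^2\|x\|^2\ge0$. The same two arguments show that $\Phi_1$ and $\Phi_p$ are always nonnegative.

**Theorem 4.3.** *Let $0<\tau\le\sigma$, let all partitions have at least $2kq$ rows, and suppose that*

$$s^2:=\tau^2-\frac{\pi^2M^2}{8q^2}>0.$$

*Then the rotations of Stage 1 have level $s$.*

*Proof.* We use a discrete form of IMS localization [4]. Fix $1<i<p$. We may assume that $x$ is supported in $G_0\cup\dots\cup G_q$. Let $\theta=\pi/(2q)$ and

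$$x'=\sum_j\cos(j\theta)\,x^j,\qquad x''=\sum_j\sin(j\theta)\,x^j,\qquad\tilde x=\sum_j(-1)^jx^j.$$

The terms of $\Phi_i(x)$ that couple different groups all come from $\|(Ax)_i\|^2$, and they couple adjacent groups only. Their sum $\beta$ satisfies

$$2\beta=\|(Ax)_i\|^2-\|(A\tilde x)_i\|^2\ge-M^2\|x\|^2.$$

Since $x'$ vanishes on $\Gamma_i$ and $x''$ vanishes on $\Gamma_{i-1}$, (4.5) and the addition formula for the cosine give

$$0\le\Phi_i(x')+\Phi_i(x'')=\Phi_i(x)-(1-\cos\theta)\beta.$$

Now $1-\cos\theta\le\pi^2/(8q^2)$ and $\|x\|^2\le2\nu_i(x)$, so

$$\Phi_i(x)\ge-\frac{\pi^2M^2}{8q^2}\,\nu_i(x).$$

This also holds for $i=1,p$. By (4.4), the $H_i$ form a storage family of level $s$. ∎

**Corollary 4.4.** *Suppose that the singular values of $A$ lie in $[\tau,\bar\kappa\tau]$, where $\bar\kappa\ge2$, and that all partitions have at least $2kq$ rows, where $q\ge2\bar\kappa$. Then Stages 1–5 run to completion and*

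$$\|y-A^{-1}f\|\le24\,\rho(\bar\kappa)^q\,\|f\|/\tau.$$

*Proof.* Put $\gamma=\pi^2\bar\kappa^2/(8q^2)\le\pi^2/32$. A storage family of one level is also a storage family of every lower level. By Theorem 4.3, $Q$ therefore has level $s=\tau\sqrt{1-\gamma}\ge0.83\tau$. Moreover $M/s\le K':=\bar\kappa/\sqrt{1-\gamma}$.

We have $\log\rho(t)=-2\operatorname{artanh}(1/t)$, and the derivative of $\operatorname{artanh}$ is at most $4/3$ on $[0,1/2]$. Hence

$$q\log\frac{\rho(K')}{\rho(\bar\kappa)}\le\frac{8q}{3\bar\kappa}\big(1-\sqrt{1-\gamma}\big)\le\frac{8q}{3\bar\kappa}\cdot\frac{\gamma}{1.83}=\frac{\pi^2\bar\kappa}{5.49\,q}<0.9.$$

Apply Theorem 4.2 and note that $8e^{0.9}/0.83<24$. ∎

### 4.3. Matrices with a banded approximate inverse

The inverse of a particular matrix may decay much faster than its condition number predicts. The same algorithm benefits from this, and it does not need to know the matrix $Y$ in the next theorem.

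**Theorem 4.5.** *Let $0<\tau\le\sigma/2$. Suppose that some matrix $Y$ of bandwidth $m$ satisfies*

$$\delta:=\|I-YA\|\le\frac{\tau}{6M},$$

*and that all partitions have at least $2m+2k$ rows. Then the rotations of Stage 1 have level $\tau/2$, and*

$$\|y-A^{-1}f\|\le7\,\delta\,M\,\|f\|/\tau^2.$$

For $\tau=\sigma/2$ the hypothesis on $\delta$ is $\delta\le1/(12\kappa)$, and the bound is $28\kappa\delta\|A^{-1}\|\,\|f\|$.

*Proof.* We show that the matrices $\frac12H_i$ form a storage family of level $\tau/2$. By (4.4), it suffices to prove

$$\Phi_i(x)+\|(Ax)_i\|^2\ge-\tfrac12\tau^2\nu_i(x). \tag{4.6}$$

This is clear for $i=1,p$, so let $1<i<p$. Keep $w_{i-1},z_i,w_i$, let $z_{i-1}$ be a minimizer for $F_{i-1}[w_{i-1}]$, and set the other entries of $x$ to zero.

Write $Ax=r^-+r^+$, where $r^-$ contains the entries with index at most $n_{i-1}+k+m$ and $r^+$ contains the rest. Put $x^\pm=A^{-1}r^\pm$. Then $\|x^\pm-Yr^\pm\|\le\delta\|x^\pm\|$. Furthermore, $Yr^+$ vanishes to the left of $Z_i$, and $Yr^-$ vanishes to the right of $Z_i$.

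Let $b$ be zero to the left of $Z_i$, equal to $x^+$ on $Z_i$, and equal to $x$ to the right of $Z_i$. Put

$$a=x-b,\qquad e=b-x^+=x^--a,\qquad N=\|a\|^2+\|b\|^2.$$

On the three regions, $e$ equals $-x^+$, $0$, and $x^-$, respectively. Therefore

$$\|e\|\le\delta\big(\|x^-\|^2+\|x^+\|^2\big)^{1/2}\le\delta\big(\sqrt N+\sqrt2\,\|e\|\big).$$

Since $\delta\le1/12$, this gives $\|e\|^2\le2\delta^2N$, and so

$$3M^2\|e\|^2\le\tau^2N/6. \tag{4.7}$$

Let $a_Z$ and $b_Z$ be the restrictions to $Z_i$. The definition of $F_i$, applied to $b$, gives

$$F_i[w_i]+\tau^2\|b_Z\|^2\le\|(Ab)_i\|^2\le2\|r_i^+\|^2+2M^2\|e\|^2.$$

By the choice of $z_{i-1}$, and because $2\tau\le\sigma\le M$,

$$F_{i-1}[w_{i-1}]+\tau^2\|z_{i-1}\|^2+\|r_i^-\|^2=\|r^-\|^2\ge4\tau^2\|x^-\|^2\ge2\tau^2\|a\|^2-M^2\|e\|^2.$$

We combine these two inequalities with (4.7), using

$$\|a\|^2=\|z_{i-1}\|^2+\|w_{i-1}\|^2+\|a_Z\|^2,\qquad\|b\|^2=\|b_Z\|^2+\|w_i\|^2.$$

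After dropping nonnegative terms, the result is

$$2\|(Ax)_i\|^2+F_{i-1}[w_{i-1}]-F_i[w_i]\ge\tau^2\Big(\|w_{i-1}\|^2+\tfrac{11}6\|a_Z\|^2+\tfrac56\|b_Z\|^2-\tfrac16\|w_i\|^2\Big).$$

Since $a_Z+b_Z=z_i$, the Cauchy–Schwarz inequality gives

$$\tfrac{11}6\|a_Z\|^2+\tfrac56\|b_Z\|^2\ge\tfrac{55}{96}\|z_i\|^2\ge\tfrac12\|z_i\|^2.$$

Thus the left-hand side of (4.6) is at least $-\tau^2(\frac12\|z_i\|^2+\frac16\|w_i\|^2)$, and (4.6) follows.

For the error bound, put $s=\tau/2$, $x=A^{-1}f$, and $x^{(i)}=Q\hat A_{\{i,i+1\}}^{-1}f$. The vector $A(x^{(i)}-x)$ vanishes on partitions $i$ and $i+1$, so $YA(x^{(i)}-x)$ vanishes on $\Gamma_i$. Hence

$$x^{(i)}-x=(I-YA)x^{(i)}-(I-YA)x\qquad\text{on }\Gamma_i.$$

Theorem 3.5 gives $\sum_i\|x^{(i)}\|^2\le2\|f\|^2/s^2$. By Lemma 4.1, the vector of all interface errors after Stage 3 therefore has norm at most $\delta(\sqrt2/s+1/\sigma)\|f\|$.

Stage 4 multiplies this vector by $I-S$, and $\|I-S\|\le M/s$ by Lemma 3.4 and Theorem 3.6. Consequently

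$$\|y-x\|\le(4\sqrt2+1)\,\delta M\|f\|/\tau^2\le7\delta M\|f\|/\tau^2.\qquad∎$$

A level can also be certified after the fact. Inequality (3.1) states that a banded matrix, formed from $H_{i-1}$, $H_i$, and the rows of partition $i$, is positive semidefinite, and each processor can test this locally. The condition is robust: symmetric perturbations of the $H_i$ of norm at most $\gamma$ lower $s^2$ by at most $2\gamma$.

## 5. Lower bounds

### 5.1. Comparison with other neighbor methods

Call a deterministic method a *neighbor method* if the entries of its output in $Z_i$ are determined by $A$ and $f_{i-1},f_i,f_{i+1}$. The method may be nonlinear, and it may use all of $A$. The algorithm of section 2 is a neighbor method.

**Theorem 5.1.** *Let $p\ge3$, $\mu_i=2kq$ for all $i$, $\tau>0$, $\bar\kappa>1$, and $\rho=\rho(\bar\kappa)$. There is a matrix $A$ of bandwidth $k$, with singular values in $[\tau,\bar\kappa\tau]$, such that for every neighbor method some $f\ne0$ satisfies*

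$$\|y-A^{-1}f\|\ge\frac{\rho^{q+1}(1-\rho^{2q})}{1+\rho}\,\frac{\|f\|}{\tau}.$$

*Proof.* By scaling we may take $\tau=1-\rho$, so that $\bar\kappa\tau=1+\rho$. Let $A_0$ be symmetric tridiagonal of order $2qp$, with zero diagonal and off-diagonal entries $1,-\rho,1,-\rho,\dots,1$. Put $A=A_0\otimes I_k$. This is a permutation matrix plus a matrix of norm $\rho$, so its singular values lie in $[1-\rho,1+\rho]$.

Back substitution gives $(A_0^{-1})_{2a-1,2b}=\rho^{b-a}$ for $b\ge a$. The rows with $1\le a\le q$ correspond to indices in $Z_1$, and the columns with $2q<b\le3q$ to indices in partition 3. They form a rank one submatrix of norm

$$\omega=\rho^{q+1}\,\frac{1-\rho^{2q}}{1-\rho^2}.$$

Hence there is a unit vector $f$, supported in partition 3, such that the restriction of $A^{-1}f$ to $Z_1$ has norm at least $\omega$. A neighbor method returns the same values on $Z_1$ for $f$ and $-f$. Its error is therefore at least $\omega$ for one of them. ∎

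If $\bar\kappa\ge2$ and $q\ge2\bar\kappa$, then $\rho/(1+\rho)\ge1/4$ and $\rho^{2q}\le e^{-8}$. The lower bound then exceeds $\frac15\rho^q\|f\|/\tau$. For these partitions, Corollary 4.4 is thus optimal up to a factor that is independent of $k$, $p$, $q$, and $\bar\kappa$.

### 5.2. Comparison with column interchanges

Theorem 3.5 fails badly if $Q$ is required to be a permutation.

**Theorem 5.2.** *For every $k\ge2$ and $\mu\ge2k$ there is a matrix $A$ with bandwidth $k$, two partitions of size $\mu$, and $\|A\|,\|A^{-1}\|\le5$, with the following property. After any permutation of the columns, some diagonal block is singular or has an inverse of norm at least $2^{k-2}$.*

*Proof.* Let $m=k-1$, and let $L$ be the matrix of order $m$ with ones on the subdiagonal and zeros elsewhere. Put

$$A_0=\begin{bmatrix}I-2L&2L\\-2L&I+2L\end{bmatrix},\qquad A=\operatorname{diag}(I_{\mu-m},A_0,I_{\mu-m}).$$

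Since $(A_0-I)^2=0$ and $\|A_0-I\|\le4$, both $A$ and $A^{-1}$ have norm at most 5.

Suppose that both diagonal blocks are nonsingular after a column permutation. The columns of the two identity matrices must stay in their partitions, since they would otherwise produce zero columns.

Give label $j$ to rows and columns $j$ and $m+j$ of $A_0$. Rows with label at most $j$ involve only the $2j$ columns with label at most $j$. Each partition has $j$ such rows and must therefore receive exactly $j$ such columns. So each partition receives one column of each label, and its part of $A_0$ is lower triangular when ordered by label.

The rows and columns with label $j$ form the identity matrix of order 2. The $j$th diagonal entry of a triangular block is thus nonzero only if the partition has kept its own column. It follows that the first block is $\operatorname{diag}(I,I-2L)$ up to the order of its columns. Its inverse has an entry equal to $2^{m-1}=2^{k-2}$. ∎

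## 6. Conclusion

For every nonsingular banded matrix and partitions of at least $2k$ rows, one rotation of order $2k$ at each partition line restores the properties on which the truncated SPIKE algorithm depends. The diagonal blocks are no worse conditioned than the matrix, $S-I$ is a contraction in a diagonally scaled norm, and the tips of the spikes decay geometrically with the partition size. For long enough partitions, and given bounds on the extreme singular values, suitable rotations are computed locally. In the setting of section 5.1, the resulting accuracy is the best possible for a neighbor method, up to an absolute constant.

These estimates are in the 2-norm, and for a strongly dominant matrix the infinity norm bounds of [10] can be smaller and need no rotation. We have not carried out a rounding error analysis or numerical experiments. Such an analysis would have to account for the fact that Stage 1 works with products of the form $X^TX$.
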